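# Asynchronous Coagent Gradients from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

*Coagent networks* are stochastic networks in which every unit runs its own learning algorithm. The *asynchronous coagent policy gradient theorem* (ACPGT) of Kostas, Nota, and Thomas states that the units' local policy gradients together form the gradient of the expected return. In this work, we give a short, self-contained proof: two applications of $e^z\ge 1+z$ trap the expected return between two functions that are tangent to each other. The proof needs neither the policy gradient theorem nor an auxiliary decision process, and for finite sets it never exchanges a derivative with an infinite sum. It also covers undiscounted episodes and continuous outputs, under regularity conditions that the original statement omits. Two examples show that some such conditions are needed.

## 1 Introduction

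*Reinforcement learning* (RL) agents can be built from many stochastic units, called *coagents*, that share one reward signal. Such a network is *recurrent* when coagents read outputs from the previous time step, and *asynchronous* when only some coagents refresh their outputs on a given step. Kostas et al. (2020) showed that, in both cases, the network follows the gradient of the expected return if each coagent runs REINFORCE on the steps at which it executes. In this paper we look for the most direct proof of this result, the ACPGT.

Over a finite horizon, the ACPGT is the product rule. The work lies in the infinite horizon, where one must show that the objective is differentiable and that its derivative is the expected one. Existing arguments either transform the network until the policy gradient theorem applies, or differentiate a truncated objective and then justify a limit.

We do neither. When rewards are nonnegative, a well-known logarithmic surrogate lies below the objective and touches it at the current parameters. The gradient of this surrogate consists of the local policy gradients. For discounted rewards bounded by $c$, we apply this lower bound to both $c+R_t$ and $c-R_t$. The surrogate's error is then at most its error for the *constant* reward $c$. The objective for a constant reward does not depend on the parameters, so nothing difficult is left to differentiate.

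This paper provides: **1)** a complete proof of the ACPGT along these lines, with the synchronous theorem as a special case, **2)** its extension to arbitrary state, action, and output sets, and **3)** counterexamples showing that the undiscounted and continuous cases require a regularity condition.

## 2 Related Work

Coagent networks and their policy gradients are due to Thomas & Barto (2011) and Thomas (2011). Kostas et al. (2020) model each coagent's surroundings as a conjugate decision process, verify the model through eleven properties and three lemmas, and invoke the policy gradient theorem (Sutton et al., 2000). They then reduce asynchronous networks to synchronous ones by augmenting the state and doubling the coagents. Zini et al. (2020) shorten the synchronous proof using *execution paths*, but keep both the policy gradient theorem and the reduction. Kostas et al. (2023) extend the ACPGT to shared parameters.

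The most direct known route is the *likelihood ratio* method (Glynn, 1990; Williams, 1992). Peshkin et al. (2000) apply it to cooperating agents, and Schulman et al. (2015) to finite stochastic computation graphs. Kar et al. (2026) treat agents with memory over an infinite horizon by truncating and passing to a limit, assuming discounting, parameter-independent supports, and uniformly bounded scores. We start from the same factorization of trajectory probabilities, but we do not differentiate it, and so we need no control of the derivatives of truncated objectives.

The one-sided bound in Property 2 is not new. It goes back to Dayan & Hinton (1997), and versions appear in Schulman et al. (2015, Appendix C), Le Roux (2016), Ghosh et al. (2020), and Vaswani et al. (2022). Le Roux also handles negative rewards, using a different bound for log-concave policies. These authors use the bounds to design and analyze algorithms. Proving differentiability by trapping a function between tangent ones is also a known device (Clausen & Strub, 2020). The step that we have not seen elsewhere is Lemma 1, which uses the lower bound on both sides to obtain the existence and the value of the gradient together.

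Our undiscounted case uses the split into recurrent and transient states, as does the single-agent analysis of Lee & Ryu (2025). They also observe that the undiscounted objective can be discontinuous where action probabilities vanish.

## 3 Background

We use the setting of Kostas et al. (2020). A *Markov decision process* (MDP) has state $S_t$, action $A_t$, and reward $R_t$ at time $t\in\{0,1,\dots\}$, and a discount parameter $\gamma\in[0,1]$. Time is counted in *atomic* steps. If the environment moves only on every $n^\text{th}$ step, then $t \bmod n$ is part of the state. Until Section 5, the sets of states, actions, rewards, and coagent outputs are finite, and $c$ is a bound on $|R_t|$.

The network has $m$ coagents and parameters $\theta=(\theta_1,\dots,\theta_m)$. The $i^\text{th}$ coagent has output $U^i_t$. The distribution of $S_0$ and the initial outputs $U^i_{-1}$ does not depend on $\theta$. At time $t$, the coagents act in the order $i=1,\dots,m$:

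1. Coagent $i$ sees its *local state* $X^i_t=(S_t,U^\text{pre}_t,U^\text{all}_{t-1})$. This comprises the state, the current outputs of earlier coagents, and the previous outputs of all coagents.
2. It *executes* ($E^i_t=1$) with probability $\beta_i(X^i_t)$, where $\beta_i$ is a fixed function. Otherwise $E^i_t=0$.
3. If it executes, it draws $U^i_t$ from $\pi_i(X^i_t,\cdot,\theta_i)$. Otherwise $U^i_t=U^i_{t-1}$.

The outputs determine $A_t$, and the MDP then draws $S_{t+1}$ and $R_t$.

We fix $\theta$ and assume that each $\pi_i(x,u,\cdot)$ is differentiable at $\theta_i$. We write $\phi$ for a variable parameter vector, $\mathbf E_\phi$ for expectation under $\phi$, and $\mathbf E$ for $\mathbf E_\theta$. The *return* is $G_t:=\sum_{k\ge0}\gamma^kR_{t+k}$, and the *objective* is $J(\phi):=\mathbf E_\phi[G_0]$. The *asynchronous local policy gradient* is

$$
\Delta_i(\theta_i):=\mathbf E\left[\sum_{t=0}^\infty E^i_t\,\gamma^tG_t\,\frac{\partial\ln\pi_i(X^i_t,U^i_t,\theta_i)}{\partial\theta_i}\right]. \tag{1}
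$$

Here and below, terms with $E^i_t=0$ are read as zero.

For $\gamma<1$ we assume nothing more.

**Assumption 1.** *If $\gamma=1$, then at least one of the following holds.*

- **(a)** *The series $\sum_tR_t$ converges almost surely under $\theta$, and any $\pi_i(x,u,\cdot)$ that is zero at $\theta_i$ is zero near $\theta_i$.*
- **(b)** *Under $\theta$, a terminal state (absorbing, with zero reward) can be reached from every value of $(S_t,U^\text{all}_{t-1})$.*

The first half of (a) is the finite-return assumption of Kostas et al. The second half is automatic whenever the logarithms in (1) are defined for all $x$ and $u$, as they are for softmax coagents. It also permits fixed deterministic units. Alternative (b) lets probabilities touch zero. Section 6 shows that finite returns alone do not suffice.

## 4 The Asynchronous Coagent Policy Gradient Theorem

We define a surrogate whose gradient can be read off, and then show that it agrees with $J$ to first order.

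### 4.1 The Surrogate Objective

Let the *history* $H_k$ list all variables generated up to and including $R_k$. Multiplying the conditional probabilities of these variables in order gives

$$
\Pr\nolimits_\phi(H_k=h)=q(h)\prod_{t\le k}\ \prod_{i:\,e^i_t=1}\pi_i(x^i_t,u^i_t,\phi_i). \tag{2}
$$

The factor $q(h)$ accounts for the initialization, the environment, the execution decisions, and the repeated outputs. It does not depend on $\phi$.

We take $\phi$ close enough to $\theta$ that each of the finitely many probabilities $\pi_i(x,u,\cdot)$ that is positive at $\theta_i$ is positive at $\phi_i$. For histories that are possible under $\theta$, (2) gives $\Pr_\phi(H_k=h)=\Pr_\theta(H_k=h)\,e^{\ell_k(\phi)}$, where

$$
\ell_k(\phi):=\sum_{t\le k}\sum_{i=1}^mE^i_t\ln\frac{\pi_i(X^i_t,U^i_t,\phi_i)}{\pi_i(X^i_t,U^i_t,\theta_i)}
$$

is evaluated at $H_k=h$.

We will vary the rewards, so let $Y=(Y_k)_{k\ge0}$ be any sequence in which $Y_k$ is a real function of $H_k$. We call $Y$ *summable* if $\mathbf E\sum_k(k+1)\gamma^k|Y_k|<\infty$. Its objective and its *surrogate* are

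$$
J_Y(\phi):=\mathbf E_\phi\sum_{k=0}^\infty\gamma^kY_k,
\qquad
L_Y(\phi):=\mathbf E\sum_{k=0}^\infty\gamma^kY_k\big(1+\ell_k(\phi)\big).
$$

Both are linear in $Y$, they agree at $\phi=\theta$, and $J_R=J$ for $R=(R_k)$. Inequalities between sequences are understood to hold termwise, almost surely under every $\phi$ near $\theta$.

### 4.2 The Surrogate Approximates the Objective

In Property 1, we show that the surrogate has the desired gradient.

**Property 1.** *If $Y$ is summable, then $L_Y$ is differentiable at $\theta$. If $R$ is summable, then $\frac{\partial L_R}{\partial\phi_i}(\theta)=\Delta_i(\theta_i)$ for all $i$.*

*Proof.* Only finitely many different logarithms occur in $L_Y$, one for each $(i,x,u)$ with $\pi_i(x,u,\theta_i)>0$. Each occurs at most $k+1$ times in $\ell_k$, so summability lets us collect its coefficient:

$$
L_Y(\phi)=J_Y(\theta)+\sum_{i,x,u}w_i(x,u)\ln\frac{\pi_i(x,u,\phi_i)}{\pi_i(x,u,\theta_i)},
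$$

$$
w_i(x,u):=\mathbf E\sum_{t=0}^\infty E^i_t\,\mathbf 1\{X^i_t=x,\ U^i_t=u\}\sum_{k\ge t}\gamma^kY_k.
$$

The weights do not depend on $\phi$, so $L_Y$ is a finite sum of functions differentiable at $\theta$. For $Y=R$, the innermost sum is $\gamma^tG_t$, and differentiating the finite sum gives (1). ∎

In Property 2, we show that the surrogate is a lower bound for nonnegative rewards.

**Property 2.** *If $Y$ is summable and $Y\ge0$, then $J_Y(\phi)\ge L_Y(\phi)$.*

*Proof.* For each $k$,

$$
\mathbf E_\phi[Y_k]\overset{\text{(a)}}{\ge}\mathbf E\big[Y_ke^{\ell_k(\phi)}\big]\overset{\text{(b)}}{\ge}\mathbf E\big[Y_k(1+\ell_k(\phi))\big],
$$

where **(a)** discards the histories that are impossible under $\theta$, and **(b)** is $e^z\ge1+z$. Multiply by $\gamma^k$ and sum over $k$. ∎

We now use this bound on both sides. An *envelope* is a summable sequence $B\ge|R|$ whose objective $J_B$ is finite near $\theta$ and differentiable at $\theta$.

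**Lemma 1.** *If an envelope exists, then $J(\phi)=L_R(\phi)+o(\|\phi-\theta\|)$.*

*Proof.* Since $|R|\le B$, the sequence $R$ is summable and $J$ converges absolutely near $\theta$. Property 2, applied to $B+R$ and $B-R$, gives $J_B\pm J\ge L_B\pm L_R$. That is,

$$
|J(\phi)-L_R(\phi)|\ \le\ J_B(\phi)-L_B(\phi). \tag{3}
$$

The right side is nonnegative and vanishes at $\theta$. It is differentiable at $\theta$ by Property 1 and the definition of an envelope. Its gradient at this minimum is zero, so it is $o(\|\phi-\theta\|)$. ∎

### 4.3 The Local Gradients Form the Global Gradient

It remains to choose an envelope.

**Theorem 1 (Asynchronous Coagent Policy Gradient Theorem).** *In the setting of Section 3, $J$ is differentiable at $\theta$, and*

$$
\nabla J(\theta)=\big[\Delta_1(\theta_1)^\intercal,\dots,\Delta_m(\theta_m)^\intercal\big]^\intercal.
$$

*Proof.* By Lemma 1 and Property 1, it suffices to exhibit an envelope.

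**Case $\gamma<1$.** Take $B_k=c$. This sequence is summable, and $J_B=c/(1-\gamma)$ is constant.

**Case $\gamma=1$.** We use the same constant, stopped when the rewards end. Under each $\phi$, the pair $Z_t:=(S_t,U^\text{all}_{t-1})$ is a finite Markov chain, since the law of $(R_t,Z_{t+1})$ given the past depends only on $Z_t$. We use three standard facts about finite chains (Kemeny & Snell, 1960):

- The recurrent values form a closed set.
- A recurrent value that is visited once is almost surely visited infinitely often.
- The transition matrix restricted to the transient values has spectral radius less than one.

Classify the values of $Z_t$ as recurrent or transient *under $\theta$*. Let $T$ be the first time that $Z_t$ is recurrent, and take $B_k=c\,\mathbf 1\{k<T\}$.

First we show that $|R|\le B$. Under Assumption 1(b), every recurrent value has a terminal state as its first component, so this is immediate. Under Assumption 1(a), suppose that, with positive probability under $\theta$, a reward $r\ne0$ is received at a recurrent value. Then with positive probability $r$ is received infinitely often, contradicting the convergence of $\sum_tR_t$. Thus $|R_k|\le B_k$ almost surely under $\theta$. By (2), the same histories are possible under every nearby $\phi$, so the inequality holds there too.

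Next, let $d$ and $K(\phi)$ be the initial distribution and the transition matrix of the chain, restricted to the transient values. The entries of $K(\phi)$ are polynomials in the numbers $\pi_i(x,u,\phi_i)$, so they are differentiable at $\theta$. By continuity, the spectral radius of $K(\phi)$ stays below one near $\theta$. Hence $\Pr_\phi(T>k)=d^\intercal K(\phi)^k\mathbf 1$ decays geometrically. It follows that $B$ is summable and that

$$
J_B(\phi)=c\,d^\intercal\big(I-K(\phi)\big)^{-1}\mathbf 1,
$$

which is differentiable at $\theta$ by Cramer's rule. ∎

This is Theorem 2 of Kostas et al. (2020). Their Theorem 1, from which they derive it, is now a special case.

**Corollary 1 (Coagent Policy Gradient Theorem).** *For a synchronous acyclic network, Theorem 1 holds with the factor $E^i_t$ removed from (1).*

*Proof.* Take $\beta_i\equiv1$, and let each $\pi_i$ ignore $U^\text{all}_{t-1}$. ∎

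Notice that the Markov property was used only for $\gamma=1$. For $\gamma<1$, and throughout the next section, the environment and the execution functions may depend on the time and on the entire history.

## 5 Networks with Infinite Sets

We now let the state, action, and output sets be arbitrary measurable spaces, and let the rewards be real. Each $\pi_i(x,\cdot,\phi_i)$ is a density, jointly measurable in $(x,u)$, with respect to a fixed $\sigma$-finite measure $\mu_i$. The following condition replaces Assumption 1.

**Assumption 2.** *There are a neighborhood of $\theta$ and finite measurable functions $\lambda_i\ge0$ with the following property. Whenever $\pi_i(x,u,\theta_i)>0$, the function $\ln\pi_i(x,u,\cdot)$ is differentiable at $\theta_i$, and for all $\phi$ in the neighborhood,*

$$
|\ln\pi_i(x,u,\phi_i)-\ln\pi_i(x,u,\theta_i)|\le\lambda_i(x,u)\,\|\phi-\theta\|.
$$

We write $\Lambda_k:=\sum_{t\le k}\sum_iE^i_t\,\lambda_i(X^i_t,U^i_t)$, so that $|\ell_k(\phi)|\le\Lambda_k\|\phi-\theta\|$.

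**Theorem 2.** *Under Assumption 2, the conclusion of Theorem 1 holds in each of the following cases.*

- **(a)** *The rewards are bounded, $\gamma<1$, and $\mathbf E\sum_k\gamma^k\Lambda_k<\infty$.*
- **(b)** *The discount is any $\gamma\in[0,1]$, the sets $\{(x,u):\pi_i(x,u,\phi_i)>0\}$ are the same for all $\phi$ near $\theta$, and there is a constant $C$ with $\mathbf E_\phi\sum_k\gamma^k|R_k|(1+\Lambda_k)^2\le C$ for all such $\phi$.*

*Proof.* We may replace each $\mu_i$ by an equivalent probability measure, which changes neither $\ell_k$ nor (1). The product of policies in (2) is then the density of $H_k$ with respect to the law obtained when executing coagents draw from the $\mu_i$. Redefine *summable* with $1+\Lambda_k$ in place of $k+1$. The proof of Property 2 is unchanged.

For Property 1, the quotient

$$
\frac{|\ell_k(\phi)-\nabla\ell_k(\theta)^\intercal(\phi-\theta)|}{\|\phi-\theta\|}
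$$

is at most $2\Lambda_k$ and tends to zero as $\phi\to\theta$. Dominated convergence shows that $L_Y$ is differentiable at $\theta$, with gradient $\mathbf E\sum_k\gamma^kY_k\nabla\ell_k(\theta)$. For $Y=R$, Fubini's theorem turns the $i^\text{th}$ block of this vector into (1). Lemma 1 therefore also holds.

In case (a), a constant bound on the rewards is an envelope.

In case (b), no histories are discarded, so $\mathbf E_\phi[f(H_k)]=\mathbf E[f(H_k)e^{\ell_k(\phi)}]$ for nonnegative or integrable $f$. Taylor's theorem gives $0\le e^z-1-z\le z^2(1+e^z)/2$, and hence

$$
|J(\phi)-L_R(\phi)|\le\frac12\,(\mathbf E+\mathbf E_\phi)\sum_k\gamma^k|R_k|\,\ell_k(\phi)^2\le C\|\phi-\theta\|^2.
$$

Property 1 completes the proof. ∎

Case (a) asks only for a first moment, and only under $\theta$. It therefore allows unbounded scores, such as those of Gaussian coagents.

## 6 Case Study: Two Counterexamples

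Assumption 1 and the hypotheses of Theorem 2 contain conditions that Kostas et al. (2020) do not state. In this section, we show that these cannot simply be deleted. Each example has a single coagent that always executes and has one real parameter.

First consider $\gamma=1$, with one nonterminal state. With probability $\cos^2\theta$, the coagent stays in that state and receives reward $0$. With probabilities $\frac12(1\pm\sin\theta)\sin^2\theta$, it ends the episode with reward $\pm1$. The policy is smooth, every return lies in $\{-1,0,1\}$, and $J(\theta)=\sin\theta$ for all $\theta$. At $\theta=0$ all rewards are almost surely zero, so $\Delta_1(0)=0$ while $J'(0)=1$.

This failure requires rewards of both signs. Suppose that the sets are finite, $\gamma=1$, the return is almost surely finite, and the rewards have one sign. The argument for Assumption 1(a) gives $|R_k|\le c\,\mathbf 1\{k<T\}$ almost surely under $\theta$, so $|R|$ is summable. Since $J_{|R|}=\pm J$, the sequence $|R|$ is an envelope whenever $J$ is differentiable at $\theta$. The gradient formula then holds with no condition on vanishing probabilities.

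Next consider continuous outputs, with $\gamma=0$. The coagent outputs $(v,\sigma)\in(0,1)\times\{-1,1\}$ with density

$$
\frac12\left(1+\sigma\,\frac{\theta|\theta|}{\theta^2+v^2}\right),
$$

and both the action and the reward equal $\sigma$. The density is positive and continuously differentiable in $\theta$. Its derivative at $\theta=0$ is zero, so $\Delta_1(0)=0$. However, $J(0)=0$ and $J(\theta)=\theta\arctan(1/|\theta|)$ for $\theta\neq0$, so $J'(0)$ exists and is positive.

## 7 Conclusion

We prove the ACPGT from the factorization (2), the inequality $e^z\ge1+z$, and the fact that a gradient vanishes at a minimum. Asynchrony and recurrence need no reduction, because they do not change the form of (2). The two-sided bound (3) reduces the infinite horizon to the differentiability of one quantity, the expected discounted duration of the rewards. In the finite setting, this quantity is a constant when $\gamma<1$ and a rational function of the coagents' probabilities when $\gamma=1$.
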